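# Stochastic Gradient Descent without Convexity: Sharp Geometric Moment Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lou, Richter and Wu (2026) proved that constant step-size Stochastic Gradient Descent (SGD) satisfies Geometric Moment Contraction (GMC) when the objective is strongly convex and the stochastic gradient is Lipschitz in $\mathcal L^p$, $p>1$. We remove global convexity and keep their assumption on the noise. For an objective that is $C^2$ near its unique minimizer, GMC holds uniformly over small step sizes $\gamma$ if and only if the Polyak–Łojasiewicz inequality holds. We also determine the optimal exponent. Let $\lambda$ be the curvature near the minimizer, $\mu$ the Polyak–Łojasiewicz constant, and $\nu$ a global, possibly negative, lower bound on the curvature. For $0<q\le p$, the $\mathcal L^q$ distance to the stationary trajectory decays like $\exp\{-(\kappa_q-o(1))\gamma k\}$, where
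$$\kappa_q=\min\Big\{\lambda,\ \frac pq\cdot\frac{\lambda\mu}{\lambda+\mu-\nu}\Big\}.$$
A planar construction gives a matching lower bound. Under strong convexity we find the exact worst-case step-size threshold, which exceeds the known sufficient threshold for every $p\ne2$. Quenched limit theorems for averaged SGD follow.

***Keywords:*** stochastic gradient descent, geometric moment contraction, nonconvex objective, Polyak–Łojasiewicz inequality, heavy tails, quenched central limit theorem

## 1 Introduction

Let $g(\theta,x)$ be a measurable loss that is continuously differentiable in $\theta\in\mathbb R^d$. Suppose that the risk is finite and has a unique minimizer,
$$\theta^*=\arg\min_{\theta\in\mathbb R^d}G(\theta),\qquad G(\theta)=\mathbb E[g(\theta,X)].\tag{1}$$
Given i.i.d. copies $X_k$, $k\in\mathbb Z$, of $X$ and a step size $\gamma>0$, SGD iterates random maps:
$$\theta_k=F_{X_k}(\theta_{k-1}),\qquad F_X(\theta)=\theta-\gamma\nabla g(\theta,X).\tag{2}$$
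This paper asks for which objectives, and how fast, the recursion forgets its initial point $\theta_0$.

For strongly convex $G$, Dieuleveut et al. (2020) proved Wasserstein convergence to a stationary law $\pi_\gamma$. Li et al. (2026, Theorem 1) obtained the GMC property of Wu and Shao (2004) with only $p>1$ moments. For $\gamma$ below an explicit threshold $\gamma(p)$, they showed that
$$\|F_X(\theta)-F_X(\theta')\|_p\le\rho_{\gamma,p}|\theta-\theta'|,\qquad\rho_{\gamma,p}=1-\nu\gamma+o(\gamma),\tag{3}$$
where $\nu>0$ is the modulus of strong convexity. Every trajectory therefore approaches a stationary trajectory $\theta_k^\circ$ driven by the same data, and their limit theory rests on this coupling. They also observed that the one-step inequality (3) requires strong convexity. The extensions to momentum methods by Lee et al. (2026) and Wu (2026) retain that assumption.

Ergodicity is known under other hypotheses. Yu et al. (2021) treat dissipative nonconvex objectives through a minorization argument, which needs a density component in the noise. Zhang et al. (2026), building on Qu et al. (2025), prove contraction in a weighted Wasserstein-1 distance. They allow flat minima, subquadratic tails and Markovian noise, which we do not cover, but they require a convex objective and co-coercive sample gradients. In optimization, the usual substitute for strong convexity is the Polyak–Łojasiewicz (PL) inequality (Polyak, 1963; Karimi et al., 2016). It bounds the error of one run, but does not prevent two runs from moving apart.

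We show that the PL inequality nevertheless yields GMC. For every $\varepsilon>0$ and all small $\gamma$,
$$\|\theta_k-\theta_k^\circ\|_p\le Ce^{-(\kappa-\varepsilon)\gamma k}\big(|\theta_0-\theta^*|+\gamma^{1-1/(p\wedge2)}\big),\qquad\kappa=\frac{\lambda\mu}{\lambda+\mu-\nu},\tag{4}$$
with $\lambda,\mu,\nu$ as in Assumption 2 below. The noise may be discrete, degenerate or of infinite variance, and the region of negative curvature may be unbounded.

The proof contracts a geometric mean of the distance and a Lyapunov function. This device is due to Hairer et al. (2011) and Butkovsky (2014), and we use it in the state-dependent form of Qin and Hobert (2022). To apply it with only $p$ moments, we bound the updated Lyapunov function by a Euclidean norm in $\mathbb R^{2d+1}$. In that space the PL inequality plays the role of strong monotonicity. Our lower bound shows that the resulting exponent is exact.

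*Contributions.* (i) We prove an explicit GMC theorem for nonconvex objectives that contains Theorem 1 of Li et al. (2026), and we derive the exponent in every $\mathcal L^q$, $q\le p$ (Section 2). (ii) We show that the exponent is optimal and that the PL inequality is necessary, and we find the exact step-size threshold under strong convexity (Section 3). (iii) We deduce quenched limit theorems for averaged SGD (Section 4). All proofs are in Appendix A.

*Notation.* We write $|\cdot|$ for the Euclidean norm and the induced operator norm, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ for $q>0$. Throughout, $p>1$, $s=p\wedge2$ and $m(\theta)=\mathbb E[\nabla g(\theta,X)]$. Weak convergence is denoted by $\Rightarrow$. The dependence of the iterates on $\gamma$ is suppressed.

## 2 Geometric Moment Contraction

**Definition 1 (Geometric moment contraction).** A *stationary solution* is a process $\theta_k^\circ=H(\ldots,X_{k-1},X_k)$, $k\in\mathbb Z$, with $H$ measurable, that satisfies (2). The recursion is *GMC in $\mathcal L^p$* if it has a stationary solution in $\mathcal L^p$ and, for some $C<\infty$ and $\rho<1$,
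$$\|\theta_k-\theta_k^\circ\|_p\le C(1+|\theta_0|)\rho^k\quad\text{for all }\theta_0\in\mathbb R^d,\ k\ge0.$$

Drawing $\theta_0$ independently from the stationary law gives the formulation of Wu and Shao (2004). Our only condition on the noise is Assumption 2 of Li et al. (2026).

**Assumption 1 (Stochastic Lipschitz continuity).** We have $\sigma_p:=\|\nabla g(\theta^*,X)\|_p<\infty$, and $\|\nabla g(\theta,X)-\nabla g(\theta',X)\|_p\le L_p|\theta-\theta'|$ for all $\theta,\theta'$.

By Fubini's theorem, this implies that $\nabla G=m$. Moreover, $m$ is $L_p$-Lipschitz.

**Assumption 2 (Curvature constants).** There are $\mu,\lambda,r>0$ and a real number $\nu\le\min\{\lambda,\mu\}$ such that:

(i) (PL inequality) $|m(\theta)|^2\ge2\mu\{G(\theta)-G(\theta^*)\}$ for all $\theta$;

(ii) $\langle m(\theta)-m(\theta'),\theta-\theta'\rangle\ge\lambda|\theta-\theta'|^2$ whenever $|\theta-\theta^*|\le r$ and $|\theta'-\theta^*|\le r$;

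(iii) $\langle m(\theta)-m(\theta'),\theta-\theta'\rangle\ge\nu|\theta-\theta'|^2$ for all $\theta,\theta'$.

Part (iii) always holds with $\nu=-L_p$. If $G$ is $C^2$ near $\theta^*$, then (i) forces $\nabla^2G(\theta^*)\succeq\mu I_d$, by (14) below. Part (ii) then holds for every positive $\lambda$ below the least eigenvalue of $\nabla^2G(\theta^*)$ and a suitable $r$. For such objectives, (i) is the only restriction.

For $u\ge0$, let
$$\omega(u)=\begin{cases}\{(1+u)^p-1-pu\}/p,&p\ge2,\\2^{2-p}u^p/p,&1<p<2.\end{cases}$$
The ratio $\omega(u)/u$ increases strictly from $0$ to $\infty$. For a scale $\tau>0$, put
$$\mu_\tau=\frac{\mu r^2}{r^2+\tau^2},\qquad\alpha_\tau=\frac{\mu_\tau}{\lambda+\mu_\tau-\nu}\in(0,1],\qquad M_\tau=\sqrt{\frac{2L_p}{\mu}}\Big(L_p+\frac{2\sigma_p}{\tau}\Big).$$
For $0<\alpha\le\alpha_\tau$, define
$$W(\theta,\theta')=\Big[\tau^2+\frac4\mu\{G(\theta)+G(\theta')-2G(\theta^*)\}\Big]^{1/2},\qquad\Phi(\theta,\theta')=|\theta-\theta'|^\alpha W(\theta,\theta')^{1-\alpha}.$$
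Let $\bar\gamma$ be the unique positive root of
$$\alpha\,\omega(\gamma L_p)+(1-\alpha)\,\omega(\gamma M_\tau)=\alpha\lambda\gamma.\tag{5}$$
For example, $\bar\gamma=2\alpha\lambda/\{\alpha L_2^2+(1-\alpha)M_\tau^2\}$ when $p=2$.

**Theorem 1 (GMC without convexity).** *Suppose that Assumptions 1 and 2 hold. Let $\tau>0$, $0<\alpha\le\alpha_\tau$ and $0<\gamma<\bar\gamma$. Then, for all $\theta,\theta'$,*
$$\|\Phi(F_X(\theta),F_X(\theta'))\|_p\le\rho\,\Phi(\theta,\theta'),\tag{6}$$
*where*
$$\rho^p=1-p\alpha\lambda\gamma+p\alpha\,\omega(\gamma L_p)+p(1-\alpha)\,\omega(\gamma M_\tau)<1.\tag{7}$$
*There is a unique stationary distribution $\pi_\gamma$, it has a finite $p$-th moment, and there is an almost surely unique stationary solution. For all $\theta_0\in\mathbb R^d$ and $k\ge0$,*
$$\|\theta_k-\theta_k^\circ\|_p\le\rho^k\|\Phi(\theta_0,\theta_0^\circ)\|_p,\tag{8}$$
*and the recursion is GMC in $\mathcal L^p$. If also $\omega(\gamma M_\tau)\le\mu\gamma/2$, then $\|\theta_0^\circ-\theta^*\|_p\le\tau$.*

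**Remark 1 (The strongly convex case).** If $G$ is $\mu$-strongly convex, we may take $\lambda=\nu=\mu$ and $\alpha=1$. Then $\Phi$ is the Euclidean distance, and $\bar\gamma$ and $\rho$ are exactly the constants $\gamma(p)$ and $\rho_{\gamma,p}$ of Li et al. (2026). In particular, $\gamma(p)$ is the positive root of $\omega(\gamma L_p)=\mu\gamma$.

Optimizing over $\tau$ and $\alpha$ leads to the exponents
$$\kappa=\frac{\lambda\mu}{\lambda+\mu-\nu},\qquad\kappa_q=\min\Big\{\lambda,\frac{p\kappa}{q}\Big\},\quad0<q\le p.\tag{9}$$
Since $\nu\le\min\{\lambda,\mu\}$, we have $\kappa\le\min\{\lambda,\mu\}$ and $\kappa_p=\kappa$.

**Theorem 2 (Exponent of contraction).** *Suppose that Assumptions 1 and 2 hold. Fix $q\in(0,p]$ and $\varepsilon\in(0,\kappa)$. There are $\gamma_0,C>0$, depending only on $(\varepsilon,p,q,\lambda,\mu,\nu,r,L_p,\sigma_p)$, such that for $0<\gamma<\gamma_0$ there is a unique stationary solution, and for all $\theta_0$ and $k$,*
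$$\|\theta_k-\theta_k^\circ\|_p\le Ce^{-(\kappa-\varepsilon)\gamma k}\big(|\theta_0-\theta^*|+\gamma^{1-1/s}\big),\qquad\|\theta_k^\circ-\theta^*\|_p\le C\gamma^{1-1/s},\tag{10}$$
$$\|\theta_k-\theta_k^\circ\|_q\le Ce^{-(\kappa_q-\varepsilon)\gamma k}(1+|\theta_0-\theta^*|)^{p/q}.\tag{11}$$
*Moreover, $\limsup_{k\to\infty}(\gamma k)^{-1}\log|\theta_k-\theta_k^\circ|\le-(\lambda-\varepsilon)$ almost surely.*

The constants do not depend on $d$. The second bound in (10) extends the stationary moment bound of Li et al. (2026) from $p\ge2$ to all $p>1$.

**Remark 2 (Size of the exponent).** We have
$$\kappa-\nu=\frac{(\lambda-\nu)(\mu-\nu)}{\lambda+\mu-\nu}.$$
Thus (10) improves the exponent $\nu$ in (3) even for strongly convex objectives, whenever $\lambda,\mu>\nu$. For a convex objective we can take $\nu=0$, which gives $1/\kappa=1/\lambda+1/\mu$. If $p\ge q\lambda/\kappa$, then $\kappa_q=\lambda$. So with enough moments, negative curvature has no effect on the exponent.

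**Remark 3 (Nonlinear regression).** Let $X=(Z,Y)$ with $\mathbb E[Y\mid Z]=\phi(Z^\top\theta^*)$, and let $g(\theta,X)=\{Y-\phi(Z^\top\theta)\}^2/2$. Assume that $\phi$ is $C^2$, with $0<a\le\phi'\le b$ and $\sup_u(1+|u|)|\phi''(u)|<\infty$. Assume also that $\mathbb EY^2<\infty$, $(1+|Y|)(1+|Z|)^2\in\mathcal L^p$ and $\mathbb E[ZZ^\top]\succeq cI_d$ with $c>0$.

The Hessian $\{\phi'^2-(Y-\phi)\phi''\}ZZ^\top$ is bounded by a multiple of $(1+|Y|)|Z|^2$. Hence Assumption 1 holds and $G$ is $C^2$. Furthermore,
$$\langle m(\theta),\theta-\theta^*\rangle=\mathbb E\big[\{\phi(Z^\top\theta)-\phi(Z^\top\theta^*)\}\phi'(Z^\top\theta)Z^\top(\theta-\theta^*)\big]\ge a^2c|\theta-\theta^*|^2.$$
Since $G(\theta)-G(\theta^*)\le L_p|\theta-\theta^*|^2/2$, the PL inequality holds with $\mu=a^4c^2/L_p$, and both theorems apply.

The risk need not be convex. For $d=1$ and $Z=1$, we have $G''=\phi'^2+\{\phi-\phi(\theta^*)\}\phi''$, which is negative wherever $\phi'$ falls steeply enough to the right of $\theta^*$.

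## 3 Optimality

### 3.1 Lower Bound for the Exponent

For smooth objectives the least eigenvalue of $\nabla^2G(\theta^*)$ is at least $\mu$, so the relevant ordering is $\nu\le\mu\le\lambda$. The exponent (9) is optimal throughout this range.

**Theorem 3 (Sharpness of $\kappa_q$).** *Let $p>1$, $d\ge2$, $\varepsilon>0$, and $\nu\le\mu\le\lambda$ with $\mu>0$. There are a loss that is $C^\infty$ in $\theta$, a law for $X$, an initial point and $\gamma_1>0$ with the following properties. Assumptions 1 and 2 hold with the given $\lambda,\mu,\nu$, with $r=1$, and with $L_p,\sigma_p$ independent of $\varepsilon$. For all $0<\gamma<\gamma_1$ and all $0<q\le p$,*
$$\liminf_{k\to\infty}\frac1{\gamma k}\log\|\theta_k-\theta_k^\circ\|_q\ge-\kappa_q-\varepsilon.\tag{12}$$

The proof uses one large jump, as is common with heavy tails, and it explains formula (9). Measure time in units of $\gamma k$. Two trajectories first spend time $t_1$ near $\theta^*$, where their distance shrinks to $e^{-\lambda t_1}$. One observation then sends both to distance $e^{\mu t_2}$ and multiplies their separation by the same factor. This has probability about $e^{-p\mu t_2}$. They return in time $t_2$, along a ray with transverse curvature $\nu$.

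The final separation is of order one when $\lambda t_1=(\mu-\nu)t_2$. For this choice, $\mu t_2=\kappa(t_1+t_2)$.

### 3.2 Necessity of the Polyak–Łojasiewicz Inequality

**Theorem 4 (Characterization of uniform GMC).** *Suppose that Assumption 1 holds and that $G$ is $C^2$ near its unique minimizer. The following are equivalent.*

*(a) The PL inequality holds for some $\mu>0$.*

*(b) There are $C,c,\gamma_0>0$ and numbers $\epsilon_\gamma\ge0$, with $\epsilon_\gamma\to0$ as $\gamma\to0$, such that for every $\gamma\in(0,\gamma_0)$ a stationary solution exists and*
$$\|\theta_k-\theta_k^\circ\|_p\le Ce^{-c\gamma k}(|\theta_0-\theta^*|+\epsilon_\gamma)\quad\text{for all }\theta_0\in\mathbb R^d,\ k\ge0.$$

Statement (b) is the form of GMC that strong convexity provides. Theorem 4 does not exclude slower or nonuniform forgetting for other objectives. It is a stochastic counterpart of the known necessity of the PL inequality for linear convergence of gradient descent (Abbaszadehpeivasti et al., 2023).

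### 3.3 Exact Range of Step Sizes under Strong Convexity

We do not claim that $\bar\gamma$ is optimal. Under the original assumptions of Li et al. (2026), however, the optimal threshold can be identified. For $0<\mu\le L_p$, let
$$\varrho(\gamma)=\sup\big\{\|1-\gamma H\|_p:\ H\text{ a real random variable},\ \mathbb EH\ge\mu,\ \|H\|_p\le L_p\big\}.\tag{13}$$
Only three expectations enter (13). By Carathéodory's theorem, it suffices to consider laws with at most four atoms.

**Theorem 5 (Exact step-size threshold).** *The equation $\varrho(\gamma)=1$ has a unique positive root $\gamma^\star(p)$.*

*(i) Suppose that Assumption 1 holds, $G$ is $\mu$-strongly convex and $0<\gamma<\gamma^\star(p)$. Then (6), (8) and the existence and uniqueness statements of Theorem 1 hold with $\Phi(\theta,\theta')=|\theta-\theta'|$ and $\rho=\varrho(\gamma)<1$.*

*(ii) If $\gamma>\gamma^\star(p)$, then in every dimension there is a quadratic loss with the same constants $\mu,L_p$ for which the $\mathcal L^p$ distance between trajectories with different initial points tends to infinity.*

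*(iii) We have $\gamma^\star(2)=\gamma(2)$, and $\gamma^\star(p)>\gamma(p)$ for every $p\ne2$.*

The gain can be large for well-conditioned problems. If $L_p=\mu$, only $H=\mu$ is admissible and $\gamma^\star(p)=2/\mu$. In contrast, $\gamma(p)\le2/\{(p-1)\mu\}$ for $p\ge2$, because $\omega(u)\ge(p-1)u^2/2$.

## 4 Asymptotic Theory

Li et al. (2026) pass from GMC to limit theorems through the functional dependence measure of Wu (2005). The same route is now available for nonconvex objectives. Write
$$\theta_\infty^*=\mathbb E\theta_0^\circ,\qquad S_n=\sum_{k=1}^n(\theta_k-\theta_\infty^*).$$
For $p\ge2$, let $\Sigma^\circ=\sum_{k\in\mathbb Z}\mathrm{cov}(\theta_0^\circ,\theta_k^\circ)$.

**Corollary 1 (Quenched limit theorems).** *Under the conditions of Theorem 1 or Theorem 5(i), the following hold for every $\theta_0\in\mathbb R^d$.*

*(i) $\|S_n\|_p=O(n^{1/s})$.*

*(ii) If $p\ge2$, then $n^{-1/2}S_n\Rightarrow N(0,\Sigma^\circ)$.*

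*(iii) If $p>2$ and $v\in\mathbb R^d$, then $(v^\top S_n)_n$ can be realized on a probability space with a standard Brownian motion $\mathbb B$ so that $v^\top S_n-(v^\top\Sigma^\circ v)^{1/2}\mathbb B(n)=o(n^{1/p})$ almost surely.*

## Appendix A Postponed Proofs

Throughout, we normalize $\theta^*=0$ and $G(0)=0$, and write $L=L_p$.

### A.1 Proofs of Theorems 1 & 2

We first reduce a vector moment bound to a scalar one. Dimension reduction for moment inequalities in Hilbert space is classical (Kallenberg and Sztencel, 1991). For a single step, a random sign suffices.

**Lemma 1.** *Let $x\in\mathbb R^n\setminus\{0\}$, and let $Y\in\mathcal L^p$ be a random vector in $\mathbb R^n$. There is a real random variable $Z$ such that*
$$\mathbb EZ=\frac{\mathbb E\langle x,Y\rangle}{|x|^2},\qquad\|Z\|_p\le\frac{\|Y\|_p}{|x|},\qquad\|x-Y\|_p\le\|1-Z\|_p\,|x|.$$

*Proof.* By scaling, let $|x|=1$.

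(i) Case $p\ge2$. Given $Y$, choose $Z\in\{-|Y|,|Y|\}$ with $\mathbb E[Z\mid Y]=\langle x,Y\rangle$. This is possible because $|\langle x,Y\rangle|\le|Y|$. Then $\|Z\|_p=\|Y\|_p$ and $\mathbb E[(1-Z)^2\mid Y]=|x-Y|^2$. Jensen's inequality gives $\mathbb E[|1-Z|^p\mid Y]\ge|x-Y|^p$.

(ii) Case $1<p<2$. Given $Y$, choose $1-Z\in\{-|x-Y|,|x-Y|\}$ with $\mathbb E[1-Z\mid Y]=\langle x,x-Y\rangle$. Then $\mathbb EZ=\mathbb E\langle x,Y\rangle$ and $\|1-Z\|_p=\|x-Y\|_p$. Also,
$$\mathbb E[Z^2\mid Y]=1-2\langle x,x-Y\rangle+|x-Y|^2=|Y|^2.$$
Jensen's inequality gives $\mathbb E[|Z|^p\mid Y]\le|Y|^p$. ∎

Part (iii) of the next lemma is the estimate behind Theorem 1 of Li et al. (2026). We derive it from Lemma 1, and record the strictness needed for Theorem 5.

**Lemma 2.** *(i) The function $\ell(z)=1-pz+p\,\omega(|z|)-|1-z|^p$ is nonnegative on $\mathbb R$. If $p\neq2$, it is positive for $z>0$.*

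*(ii) For real $Z\in\mathcal L^p$, we have $\mathbb E\,\omega(|Z|)\le\omega(\|Z\|_p)$.*

*(iii) If $x\ne0$, $\mathbb E\langle x,Y\rangle\ge a|x|^2$ and $\|Y\|_p\le b|x|$, where $a\in\mathbb R$, then $\mathbb E|x-Y|^p\le\{1-pa+p\,\omega(b)\}|x|^p$.*

*Proof.* For $p\ge2$, Taylor's formula gives
$$|1-z|^p-1+pz=p(p-1)z^2\int_0^1(1-t)|1-tz|^{p-2}\,dt,$$
$$p\,\omega(|z|)=p(p-1)z^2\int_0^1(1-t)(1+t|z|)^{p-2}\,dt.$$
Comparing the integrands proves (i). The inequalities of Hölder and Minkowski give $\mathbb E[Z^2(1+t|Z|)^{p-2}]\le\|Z\|_p^2(1+t\|Z\|_p)^{p-2}$, which proves (ii).

For $1<p<2$, part (ii) is an equality. With $\psi(v)=|v|^{p-1}\mathrm{sgn}(v)$,
$$|1-z|^p-1+pz=pz\int_0^1\{1-\psi(1-tz)\}\,dt.$$
For $v\ge0$, subadditivity gives $|1-\psi(v)|\le|1-v|^{p-1}$. For $v<0$, concavity gives $|1-\psi(v)|\le2^{2-p}|1-v|^{p-1}$. Hence the right side is at most $2^{2-p}|z|^p$. The bound is strict for $z\ne0$, since the first case applies for small $t$ and $2^{2-p}>1$.

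Part (iii) follows from (i), (ii) and Lemma 1. ∎

We next recall three standard consequences of smoothness and the PL inequality (see Karimi et al., 2016):
$$\frac\mu2|\theta|^2\le G(\theta)\le\frac L2|\theta|^2,\qquad|m(\theta)|^2\le2LG(\theta).\tag{14}$$
The last two follow from the smoothness inequality
$$G(\theta+h)\le G(\theta)+\langle m(\theta),h\rangle+\frac L2|h|^2,\tag{15}$$
applied at the origin and with $h=-m(\theta)/L$, respectively.

For the first, run the gradient flow from $\theta$. While $G>0$, the PL inequality gives
$$-\frac{d}{dt}\sqrt G=\frac{|m|^2}{2\sqrt G}\ge\sqrt{\mu/2}\,|m|.$$
So the path has length at most $\sqrt{2G(\theta)/\mu}$. It converges to the unique minimizer, because $G$ decays at least like $e^{-2\mu t}$. This proves (14), which also shows that $\mu\le L$.

Put $K=\sqrt{2L/\mu}$ and $U=[4\{G(\theta)+G(\theta')\}/\mu]^{1/2}$, so that $W^2=\tau^2+U^2$. By (14),
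$$|\theta|+|\theta'|\le U,\qquad|\theta-\theta'|\le\Phi(\theta,\theta')\le W(\theta,\theta')\le\tau+K(|\theta|+|\theta'|).\tag{16}$$

**Lemma 3 (Drift of the weight).** *For all $\gamma>0$ and all $\theta,\theta'$, with $W=W(\theta,\theta')$,*
$$\mathbb E\,W(F_X(\theta),F_X(\theta'))^p\le\Big\{1-p\gamma\mu\frac{U^2}{W^2}+p\,\omega(\gamma M_\tau)\Big\}W^p.$$

*Proof.* Let $V=(\nabla g(\theta,X),\nabla g(\theta',X))\in\mathbb R^{2d}$ and $v=\mathbb EV$. Applying (15) to both points gives
$$W(F_X(\theta),F_X(\theta'))^2\le W^2-\frac{4\gamma}\mu\langle v,V\rangle+\gamma^2K^2|V|^2.\tag{17}$$
By (14), $|2v/(\mu K)|^2=2|v|^2/(\mu L)\le U^2\le W^2$. We can therefore define, in $\mathbb R^{2d+1}$,
$$x=\Big(\frac{2v}{\mu K},\ \sqrt{W^2-\frac{2|v|^2}{\mu L}}\Big),\qquad Y=(\gamma KV,0).$$
Then $|x|=W$, and the right side of (17) equals $|x-Y|^2$. The PL inequality gives
$$\mathbb E\langle x,Y\rangle=\frac{2\gamma}{\mu}|v|^2\ge4\gamma\{G(\theta)+G(\theta')\}=\gamma\mu U^2.$$
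Assumption 1 and (16) give $\|Y\|_p\le\gamma K(2\sigma_p+LU)\le\gamma M_\tau W$. Lemma 2(iii) completes the proof. ∎

*Proof of Theorem 1.* We first prove (6), which is trivial for $\theta=\theta'$. Let $\theta\ne\theta'$. Set $a=\lambda$ if $U\le r$, and $a=\nu$ otherwise. By (16) and Assumption 2,
$$\langle m(\theta)-m(\theta'),\theta-\theta'\rangle\ge a|\theta-\theta'|^2.$$
Lemma 2(iii) yields
$$\mathbb E|F_X(\theta)-F_X(\theta')|^p\le A_1|\theta-\theta'|^p,\qquad A_1=1-p\gamma a+p\,\omega(\gamma L).$$
Let $A_2$ be the factor in braces in Lemma 3. Both factors are nonnegative. Hölder's inequality and the weighted arithmetic–geometric mean inequality give
$$\frac{\mathbb E\,\Phi(F_X(\theta),F_X(\theta'))^p}{\Phi(\theta,\theta')^p}\le A_1^\alpha A_2^{1-\alpha}\le\alpha A_1+(1-\alpha)A_2.$$
The right side is at most $\rho^p$ provided that
$$\alpha a+(1-\alpha)\mu U^2/W^2\ge\alpha\lambda.$$
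If $U\le r$, this is immediate. If $U>r$, the left side is at least $\alpha\nu+(1-\alpha)\mu_\tau$, which is at least $\alpha\lambda$ because $\alpha\le\alpha_\tau$. This proves (6). By (5), $\rho<1$.

Now let $(\theta_0,\theta_0')$ be any pair in $\mathcal L^p$ that is independent of $X_1,X_2,\ldots$. Iterating (6) conditionally and using (16), we obtain
$$\|\theta_k-\theta_k'\|_p\le\rho^k\|\Phi(\theta_0,\theta_0')\|_p\le\rho^k\big(\tau+K\|\theta_0\|_p+K\|\theta_0'\|_p\big).\tag{18}$$

We construct the stationary solution by backward iteration (Diaconis and Freedman, 1999; Wu and Shao, 2004). Let $B_{k,n}=F_{X_k}\circ\cdots\circ F_{X_{k-n+1}}(0)$. Applying (18) to the pair $(F_{X_{k-n}}(0),0)$ gives
$$\|B_{k,n+1}-B_{k,n}\|_p\le\rho^n(\tau+K\gamma\sigma_p).$$
Hence $B_{k,n}$ converges almost surely and in $\mathcal L^p$ to a limit $\theta_k^\circ$. Since each map $F_x$ is continuous, this limit is a stationary solution. Call its marginal law $\pi_\gamma$. Then (18) gives (8) and GMC.

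In particular, $\theta_k\Rightarrow\pi_\gamma$ from every initial point. By bounded convergence the same holds from every initial law, so $\pi_\gamma$ is the only invariant law. Applying (18) from time $-n$ and letting $n\to\infty$ shows that any two stationary solutions agree almost surely.

Finally, assume that $\omega(\gamma M_\tau)\le\mu\gamma/2$, and let $W_0=W(\theta_0^\circ,\theta_0^\circ)\in\mathcal L^p$. Lemma 3 and stationarity give
$$\gamma\mu\,\mathbb E[W_0^p-\tau^2W_0^{p-2}]\le\omega(\gamma M_\tau)\,\mathbb EW_0^p.$$
Thus $\mathbb EW_0^p\le2\tau^2\,\mathbb EW_0^{p-2}$. The last expectation is at most $\tau^{p-2}$ if $p\le2$, and at most $\|W_0\|_p^{p-2}$ if $p>2$. In both cases $\|W_0\|_p\le2\tau$. Since $2|\theta_0^\circ|\le W_0$ by (16), we conclude that $\|\theta_0^\circ\|_p\le\tau$. ∎

*Proof of Theorem 2.* Since $M_\tau\ge L$, (7) implies
$$\rho\le\exp\{-\alpha\lambda\gamma+\omega(\gamma M_\tau)\}.\tag{19}$$
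When the exponent is negative, we have $\gamma<\bar\gamma$. Also, $\omega(u)\le c_pu^s$ on $[0,1]$ for a constant $c_p$.

To prove (10), take $\tau=A\gamma^{1-1/s}$ and $\alpha=\alpha_\tau$. Choose $A>0$ so large that $c_p(2K\sigma_p/A)^s<\varepsilon/2$. Since
$$\gamma M_\tau=K(\gamma L+2\sigma_p\gamma^{1/s}/A),$$
we have $\omega(\gamma M_\tau)\le\varepsilon\gamma/2\le\mu\gamma/2$ for small $\gamma$. Moreover, $\alpha_\tau\lambda\to\kappa$ as $\gamma\to0$. Hence, for small $\gamma$, Theorem 1 applies with $\rho\le e^{-(\kappa-\varepsilon)\gamma}$ and gives $\|\theta_0^\circ\|_p\le\tau$. Now (18) proves (10).

To prove (11), fix $\tau$ independently of $\gamma$. Take it so small that $\alpha=\min\{q/p,\alpha_\tau\}$ satisfies $p\alpha\lambda/q\ge\kappa_q-\varepsilon/2$. Since $p\alpha\le q\le p$ and $W\ge\max\{\tau,|\theta-\theta'|\}$,
$$|\theta-\theta'|^q\le|\theta-\theta'|^{p\alpha}W^{q-p\alpha}=\Phi^pW^{q-p}\le\tau^{q-p}\Phi^p.$$
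Iterating (6) and using (16) and (10), we get
$$\mathbb E|\theta_k-\theta_k^\circ|^q\le\tau^{q-p}\rho^{pk}\,\mathbb E\Phi(\theta_0,\theta_0^\circ)^p\le C\rho^{pk}(1+|\theta_0|)^p.$$
Here $\omega(\gamma M_\tau)=o(\gamma)$, so (19) gives (11) for small $\gamma$.

For the almost sure bound, apply (11) with the order $q'=p\kappa/\lambda\le p$, decreasing $\gamma_0$ if necessary. Since $\kappa_{q'}=\lambda$, Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

### A.2 Proof of Theorem 3

It suffices to treat $d=2$. In higher dimensions, add $\lambda z^2/2$ to the loss for each further coordinate $z$. Write $\theta=(x,y)$.

**Step 1: the objective.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, and set $\chi(-\infty)=1$. For $\delta\in(0,1)$, define
$$a(\theta)=\mu+(\lambda-\mu)\chi(\delta\log|\theta|),$$
$$c(\theta)=(\mu-\nu)\{1-\chi(\delta\log|\theta|)\}\,\chi\big(2+\delta\log(|y|/|\theta|)\big),\qquad c(0)=0.$$
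Both functions are smooth, with $\mu\le a\le\lambda$ and $0\le c\le\mu-\nu$. On the unit ball, $a=\lambda$ and $c=0$. Moreover, $c$ vanishes unless $|y|\le e^{-1/\delta}|\theta|\le\delta|\theta|$.

For $j=1,2$, the chain rule gives $|\theta|^j|\nabla^ja|\le C\delta$ and $|y|^j|\nabla^jc|\le C\delta$. Hence $G_0=(a|\theta|^2-cy^2)/2$ satisfies
$$|\nabla G_0-a\theta|\le\eta|\theta|,\qquad|\nabla^2G_0-\mathrm{diag}(a,a-c)|\le\eta,\tag{20}$$
where $\eta=C_0\delta$ and $C_0>0$ depends only on $\lambda,\mu,\nu,\chi$. Fix $\delta$ so small that
$$\eta<\min\{1,\kappa/3\},\qquad(7+3\lambda/\kappa)\eta\le\varepsilon.\tag{21}$$

Let $G=G_0+\eta|\theta|^2$. By (20), $\nu I_2\preceq\nabla^2G\preceq(\lambda+3\eta)I_2$ everywhere, and $\nabla^2G\succeq\lambda I_2$ on the unit ball. Also $\langle\nabla G,\theta\rangle\ge(a+\eta)|\theta|^2$. So the origin is the unique minimizer, and
$$|\nabla G|^2\ge(a+\eta)^2|\theta|^2\ge a(a+2\eta)|\theta|^2\ge2\mu G.$$
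Thus Assumption 2 holds with $r=1$.

With $R=e^{1/\delta}$, the construction also gives
$$\nabla G(x,y)=\big((\mu+2\eta)x,\ (\nu+2\eta)y\big)\quad\text{on }\mathcal C=\{x\ge R,\ |y|\le R^{-2}x\}.\tag{22}$$

**Step 2: the noise.** Let $T\ge e$ have tail $\mathbb P(T>u)=e^pu^{-p}(\log u)^{-2}$ for $u\ge e$, and put $X=T/\mathbb ET-1$. Then
$$X\ge-1,\qquad\mathbb EX=0,\qquad X\in\mathcal L^p,\qquad\mathbb P(X\ge u)=u^{-p+o(1)}\ \text{ as }u\to\infty.$$
Set $g(\theta,X)=G(\theta)-X(x+y^2/2)$. Assumption 1 holds with $\sigma_p=\|X\|_p$ and $L_p=\lambda+|\nu|+3+\|X\|_p$.

Since $G$ is even in $y$, we can write $\partial_yG(\theta)=b(\theta)y$ with $\nu\le b(\theta)\le\lambda+3\eta$. The recursion becomes
$$x_k=x_{k-1}-\gamma\partial_xG(\theta_{k-1})+\gamma X_k,\qquad y_k=\{1-\gamma b(\theta_{k-1})+\gamma X_k\}y_{k-1}.\tag{23}$$

Write $w=1-\gamma(\mu+2\eta)$. Choose $\gamma_1$ so that the following hold for $\gamma<\gamma_1$:

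- Theorem 2 applies with $\eta$ in place of $\varepsilon$.
- $\gamma(1+\lambda+|\nu|+3\eta)\le1/2$, and $e^{-(\mu+3\eta)\gamma}\le w\le e^{-\mu\gamma}$.
- $|\mathbb E\log(1-\gamma b+\gamma X)+\gamma b|\le\eta\gamma/2$ for the two constants $b=\lambda+3\eta$ and $b=\nu+2\eta$.

The last requirement can be met because $|\log(1+u)-u|\le C|u|^s$ for $u\ge-1/2$.

Fix such a $\gamma$ and take $\theta_0=(0,1)$. Constants below may depend on $\gamma$ but not on $k$. Each factor in braces in (23) is at least $1/2$, so $y_k>0$. The axis $\{y=0\}$ is invariant, so the backward limit $\theta_k^\circ$ lies on it. Therefore
$$|\theta_k-\theta_k^\circ|\ge y_k.$$

**Step 3: typical behavior.** By (23),
$$y_l\ge\prod_{i=1}^l\{1-\gamma(\lambda+3\eta)+\gamma X_i\}.$$
The law of large numbers bounds this product from below. The almost sure statement of Theorem 2 bounds $y_l$ from above, and the sequence $(\theta_l)$ is tight. Hence there is $B<\infty$ such that
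$$E_1=\big\{|\theta_l|\le B,\ \ e^{-(\lambda+4\eta)\gamma l}\le y_l\le e^{-(\lambda-2\eta)\gamma l}\big\}$$
has probability at least $1/2$ for all large $l$.

It follows that the lower limit in (12) is at least $-\lambda-4\eta$. This proves (12) when $\kappa_q=\lambda$. From now on, assume that $\kappa_q=p\kappa/q<\lambda$.

**Step 4: one large jump.** Let
$$\beta=\frac{\lambda-3\eta}{\lambda+\mu-\nu}\in(0,1),\qquad n=\lfloor\beta k\rfloor,\qquad l=k-n-1.$$
Define $J=\gamma X_{l+1}$ and $P_j=\prod_{i=1}^j\{1-\gamma(\nu+2\eta)+\gamma X_{l+1+i}\}$, with $P_0=1$. Consider the events
$$E_2=\{J\ge4(R+1/\mu)w^{-n}\},$$
$$E_3=\big\{D^{-1}e^{-(\nu+3\eta)\gamma j}\le P_j\le De^{-(\nu+\eta)\gamma j}\ \text{ for all }j\ge0\big\}.$$
The law of $(P_j)_j$ does not depend on $k$. By the strong law of large numbers, we can fix $D$ with $\mathbb P(E_3)\ge1/2$.

The three events involve disjoint sets of observations, so they are independent. Since $(\mu+3\eta)\beta\le\kappa+3\eta$,
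$$\mathbb P(E_1\cap E_2\cap E_3)\ge\exp\{-p(\kappa+3\eta)\gamma k-o(k)\}.\tag{24}$$

Work on this intersection, with $k$ large. By (23),
$$x_{l+1}\ge J-2B\ge J/2,\qquad Jy_l\le y_{l+1}\le2Jy_l.$$
We claim that
$$x_{l+1+j}\ge w^jJ/2-1/\mu,\qquad y_{l+1+j}=P_jy_{l+1},\qquad0\le j\le n.\tag{25}$$
This holds for $j=0$. Suppose that it holds for some $j<n$. On $E_2$ we have $w^jJ/4\ge R+1/\mu$, so $x_{l+1+j}\ge w^jJ/4\ge R$. Furthermore,
$$\frac{y_{l+1+j}}{x_{l+1+j}}\le8y_lP_jw^{-j}\le8D\exp\big[\gamma\{(\mu-\nu+2\eta)n-(\lambda-2\eta)l\}\big]=O(e^{-\eta\gamma k}).$$
The last step uses $\beta(\lambda+\mu-\nu)=\lambda-3\eta$.

For large $k$, uniformly in $j$, this ratio is at most $R^{-2}$. So $\theta_{l+1+j}\in\mathcal C$, and (22) governs the next step. This gives the identity for $y$ at index $j+1$. Since $X\ge-1$ and $w\le1-\gamma\mu$, it also gives
$$x_{l+2+j}\ge w\,x_{l+1+j}-\gamma\ge w^{j+1}J/2-1/\mu.$$
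Thus (25) holds by induction.

Taking $j=n$ in (25), we obtain constants $c_1,c_2>0$ such that
$$y_k\ge P_nJy_l\ge c_1\exp\big[\gamma\{(\mu-\nu-3\eta)n-(\lambda+4\eta)l\}\big]\ge c_2e^{-7\eta\gamma k}.$$
Together with (24), this yields
$$\liminf_{k\to\infty}\frac1{\gamma k}\log\|\theta_k-\theta_k^\circ\|_q\ge-7\eta-\frac pq(\kappa+3\eta).$$
Since $p/q<\lambda/\kappa$, the right side is at least $-\kappa_q-\varepsilon$ by (21). ∎

### A.3 Proof of Theorem 4

Assume (a). The proof of (14) used only Assumption 1, the PL inequality and uniqueness of the minimizer. Hence $\nabla^2G(0)\succeq\mu I_d$. By continuity of the Hessian, Assumption 2 holds with $\lambda=\mu/2$, $\nu=-L$ and some $r>0$. Then (10) gives (b).

Assume (b). Fix $T>0$ with $Ce^{-cT}\le1/2$, take $\gamma=T/n$, and let $n\to\infty$. For fixed $z\in\mathbb R^d$, write $\theta_k^z$ for the iterates started at $z$. Assumption 1 gives
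$$\|\theta_k^z\|_p\le(1+\gamma L)\|\theta_{k-1}^z\|_p+\gamma\sigma_p.$$
So the martingale differences $\xi_k=\nabla g(\theta_{k-1}^z,X_k)-m(\theta_{k-1}^z)$ are bounded in $\mathcal L^s$, uniformly over $k\le n$ and $n$.

For real martingale differences $\zeta_i$ and $1\le s\le2$, von Bahr and Esseen (1965) proved that $\mathbb E|\sum_i\zeta_i|^s\le2\sum_i\mathbb E|\zeta_i|^s$. Applying this to each coordinate gives
$$\max_{k\le n}\mathbb E\Big|\gamma\sum_{i=1}^k\xi_i\Big|=O(n^{1/s-1})=o(1).$$
Consequently, uniformly in $k\le n$,
$$\mathbb E|\theta_k^z-z|\le T|m(z)|+o(1)+\gamma L\sum_{i<k}\mathbb E|\theta_i^z-z|.$$
The discrete Gronwall inequality yields $\mathbb E|\theta_n^z-z|\le Te^{LT}|m(z)|+o(1)$. For $z=0$, this says that $\mathbb E|\theta_n^0|=o(1)$.

Applying (b) at $z$ and at $0$ gives $\mathbb E|\theta_n^z-\theta_n^0|\le|z|/2+o(1)$. Hence
$$|z|\le\mathbb E|z-\theta_n^z|+\mathbb E|\theta_n^z-\theta_n^0|+\mathbb E|\theta_n^0|\le Te^{LT}|m(z)|+|z|/2+o(1).$$
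It follows that $|z|\le2Te^{LT}|m(z)|$ for every $z$. By (15),
$$G(z)\le L|z|^2/2\le2LT^2e^{2LT}|m(z)|^2,$$
which is (a). ∎

### A.4 Proof of Theorem 5

The function $\varrho$ is a supremum of convex functions and is finite on $\mathbb R$. It is therefore convex and continuous. We have $\varrho(0)=1$ and $\varrho(\gamma)\ge|1-\gamma\mu|$. By Lemma 2(iii), $\varrho<1$ on $(0,\gamma(p))$. So there is a unique positive root $\gamma^\star(p)\ge\gamma(p)$, with $\varrho<1$ on $(0,\gamma^\star(p))$ and $\varrho>1$ beyond it.

(i) For $\theta\neq\theta'$, apply Lemma 1 with $x=\theta-\theta'$ and $Y=\gamma\{\nabla g(\theta,X)-\nabla g(\theta',X)\}$. The variable $H=Z/\gamma$ is admissible in (13). Hence
$$\|F_X(\theta)-F_X(\theta')\|_p\le\varrho(\gamma)|\theta-\theta'|.$$
The remaining assertions follow by the backward iteration in the proof of Theorem 1.

(ii) Choose an admissible $H$ with $\|1-\gamma H\|_p>1$. Let $X=H$ and $g(\theta,X)=H|\theta|^2/2$. The assumptions hold with constants $\mu$ and $L_p$. By independence,
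$$\|\theta_k-\theta_k'\|_p=\|1-\gamma H\|_p^k\,|\theta_0-\theta_0'|\to\infty.$$

(iii) For $p=2$, take $H\in\{-L,L\}$ with mean $\mu$. This shows that $\varrho(\gamma)^2=1-2\gamma\mu+\gamma^2L^2$, so $\gamma^\star(2)=\gamma(2)$.

Now let $p\ne2$ and $\gamma=\gamma(p)$. Put $a=\gamma\mu$ and $b=\gamma L$, so that $\omega(b)=a$. Choose $N\ge a$ with $b^pN^{1-p}\le a/3$. For any admissible $H$, the variable $Z=\gamma H$ satisfies
$$a\le\mathbb EZ\le a/3+N\,\mathbb P(a/3\le Z\le N)+b^pN^{1-p}.$$
Hence $\mathbb P(a/3\le Z\le N)\ge a/(3N)$. By Lemma 2(i) and (ii),
$$\mathbb E|1-Z|^p\le1-\mathbb E\,\ell(Z)\le1-\frac a{3N}\min_{a/3\le z\le N}\ell(z)<1.$$
This bound does not depend on $H$. Thus $\varrho(\gamma(p))<1$, and $\gamma^\star(p)>\gamma(p)$. ∎

### A.5 Proof of Corollary 1

We use three published results. Let $Y_k=h(\ldots,X_{k-1},X_k)\in\mathcal L^p$ be real and centered. Let $Y_{k,\{0\}}$ be obtained by replacing $X_0$ with an independent copy. Suppose that $\|Y_k-Y_{k,\{0\}}\|_p=O(\rho^k)$ for some $\rho<1$, and put $T_n=\sum_{k=1}^nY_k$.

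- We have $\|T_n\|_p=O(n^{1/s})$ (Wu, 2007, Theorem 1).
- If $p\ge2$, then $\varsigma^2=\sum_{k\in\mathbb Z}\mathrm{cov}(Y_0,Y_k)$ converges absolutely, and $n^{-1/2}T_n\Rightarrow N(0,\varsigma^2)$ (Wu, 2011, Theorem 3).
- If $p>2$, then on a suitable probability space $T_n-\varsigma\,\mathbb B(n)=o(n^{1/p})$ almost surely (Berkes et al., 2014, Corollary 2.1).

The pair $(\theta_0^\circ,\theta_{0,\{0\}}^\circ)$ lies in $\mathcal L^p$ and is independent of $X_1,X_2,\ldots$. By (18), or its analogue under Theorem 5(i), these results apply to $Y_k=v^\top(\theta_k^\circ-\theta_\infty^*)$ for every $v\in\mathbb R^d$. With the Cramér–Wold device, they prove the corollary for the stationary sums $S_n^\circ=\sum_{k=1}^n(\theta_k^\circ-\theta_\infty^*)$.

Finally, (8) gives
$$\Big\|\sup_n|S_n-S_n^\circ|\Big\|_p\le\sum_{k\ge1}\|\theta_k-\theta_k^\circ\|_p<\infty.$$
This transfers (i) and (ii) to $S_n$. It also transfers (iii), once the probability space is enlarged so that the two partial-sum processes have their original joint law. ∎
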